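\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)},leftmargin=2.4em}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\bbT}{\mathbb T}
\newcommand{\clE}{\mathcal E}
\newcommand{\clH}{\mathcal H}
\newcommand{\clJ}{\mathcal J}
\newcommand{\clK}{\mathcal K}
\newcommand{\clU}{\mathcal U}
\newcommand{\fkV}{\mathfrak V}
\newcommand{\fkX}{\mathfrak X}
\newcommand{\rmd}{\mathrm d}
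\newcommand{\rme}{\mathrm e}
\newcommand{\rmi}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Lower bounds for FTH approximations]{Lower bounds for finite time-horizon approximations of undetectable linear-quadratic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Solutions of finite time-horizon optimal control problems are known to approximate an infinite time-horizon solution, along some sequence of horizons, under a smallness condition on the cost-to-go. The limits of this result are investigated for autonomous, unconstrained, stabilizable linear-quadratic problems without unobservable imaginary modes. If the terminal penalty vanishes on a $k$-dimensional space of undetectable states, $k\ge2$, then for almost every initial state the error in the control is at least $(T\log^2T)^{-1/(k-1)}$ for all large horizons~$T$, and the optimal terminal states diverge exponentially. The exponent is sharp. Under the cost-to-go condition, well-chosen horizons give exponential convergence if there are at most three undetectable modes, and an error $O(1/T)$ if there are at most five. With six, the convergence can be arbitrarily slow along every sequence of horizons. The least rank of a terminal penalty satisfying the condition is determined, and deciding the condition is shown to be coNP-hard.
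\end{abstract}

\maketitle

\section{Introduction}
This manuscript is concerned with how long the horizon of a finite time-horizon (FTH) optimal control problem must be for its solution to be close to that of the infinite time-horizon (ITH) problem. The starting point is a theorem of Rodrigues~\cite[Thm.~2.13]{Rod}, valid for a wide class of unstable systems. It provides, for each initial state, a sequence of horizons $T_n\to+\infty$ along which the optimal costs converge and, up to a subsequence, the optimal pairs converge weakly on a given bounded interval. Its key hypothesis~\cite[Assum.~2.10]{Rod}, which we call the \emph{cost-to-go condition}, asks that the ITH value function be small at some intermediate time $T_n^\circ\le T_n$ along the FTH optimal trajectory.

The theorem gives no rate, and does not say how many horizons are good. Three further points are raised in~\cite[sects.~3.2, 3.4, and~5]{Rod}: whether the optimal terminal states of an unstable linear system stay bounded, as needed in the argument of Lions~\cite[Ch.~III, sect.~6.3]{Lions}; how the cost-to-go condition can be verified; and its resemblance to detectability.

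We show that there are sharp obstructions to improving the theorem already for autonomous linear dynamics, quadratic costs, and finitely many unconstrained controls. We assume throughout that the system is stabilizable and that the running cost observes every mode on the imaginary axis. Let $N$ be the dimension of the undetectable subspace, that is, of the space of unstable states that the running cost never sees. Let $k$ be the dimension of the kernel of the terminal penalty in this subspace, and let $d\le N/2$ be the number of rationally independent frequencies of the undetectable modes. The results are the following.
\begin{enumerate}
\item If $k\ge2$, then for almost every initial state the error in the control is at least $(T\log^2T)^{-1/(k-1)}$ for \emph{all} large~$T$. Moreover, the terminal states diverge exponentially, and necessarily $T_n^\circ=O(\log T_n)$ (Theorem~\ref{T:main}). The exponent is sharp for every $k\ge2$ (Theorem~\ref{T:osc}).
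\item The least rank of a terminal penalty for which the cost-to-go condition holds is exactly $N-d$. If $k\ge1$, then for almost every initial state convergence is only possible along a set of horizons of density zero (Theorem~\ref{T:rank}).
\item Under the cost-to-go condition, suitable horizons give an exponentially small error if $N\le3$, and an error $O(1/T)$ if $N\le5$; the latter is optimal already for $N=4$. For $N=6$ the convergence can be arbitrarily slow, however the horizons are chosen (Theorems~\ref{T:upper} and~\ref{T:osc}).
\item Deciding the cost-to-go condition for integer matrices is coNP-hard (Theorem~\ref{T:hard}).
\end{enumerate}

The mechanism can be seen in the system $\dot y_j=(1+\rmi\omega_j)y_j+u_j$, $1\le j\le k$, with complex states and controls, running cost $\frac12|u|^2$, and terminal penalty $|\Im y(T)|^2$. For the initial state~$z$, the ITH and FTH optimal costs are, respectively (see section~\ref{sS:dim}),
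\begin{equation}\label{explicit}
\fkV(z)=\sum_{j=1}^k|z_j|^2\qquad\text{and}\qquad \fkV^T(z)=\sum_{j=1}^k|z_j|^2\sin^2(\omega_jT+\arg z_j).
\end{equation}
The FTH control ignores the part of the state which will lie in the kernel of the penalty at time~$T$. Finding a good horizon is thus a problem of simultaneous Diophantine approximation.

The closest earlier results concern the matrix Riccati equation. Callier and Willems~\cite{CW} proved that its solution tends to the stabilizing equilibrium if, and only if, $k=0$; the convergence is then exponential, see~\cite{CWW}. Shayman~\cite{Shayman} described the phase portrait on the Grassmannian, including its invariant tori. The geometry in Lemmas~\ref{L:error} and~\ref{L:torus} goes back to these works; we prove the quantitative Hilbert space versions that we need. Our subject is the case $k\ge1$, where the criterion of~\cite{CW} fails but the theorem in~\cite{Rod} can still apply, because its horizons may depend on the initial state. To the best of our knowledge, this form of convergence has been neither characterized nor quantified before.

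Other results on long horizons rely on hypotheses of a different kind. Exponential estimates follow from observability or detectability conditions~\cite{PZ,KP}, and a detectability-type inequality underlies the recent analysis of receding horizon control with semidefinite costs in~\cite{AR}. Qualitative convergence is derived from dissipativity in~\cite{DFL}. Polynomial turnpike estimates are obtained in~\cite{ZT} for systems with infinitely many oscillating modes which are not exponentially stabilizable. In contrast, our slow examples include finite-dimensional controllable systems, and all ITH optimal trajectories decay exponentially. The number-theoretic tools we use are classical and are credited where they appear.

\bigskip\noindent
{\bf Contents and notation.}
The main lower bound is proved in section~\ref{S:ocp}. Section~\ref{S:assum} deals with the cost-to-go condition: when it holds, which rates it implies, and how hard it is to check. Section~\ref{S:ex} contains {\sc ode} and {\sc pde} examples, and section~\ref{S:final} contains final comments.

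\medskip
Hilbert space norms are denoted by $|\cdot|$, and $\bbT^d\coloneqq(\bbR/2\pi\bbZ)^d$. Eigenvalues and eigenvectors of real operators refer to their complexifications. The letters $C$, $c$, $\mu$ stand for positive constants, which may change from line to line. They depend on the system and on the cost but, unless otherwise stated, neither on the horizon nor on the initial state. We write $a\asymp b$ if $ca\le b\le Ca$. By Kronecker's theorem we mean that $\{t\omega\mid t\ge T\}$ is dense in $\bbT^d$, for every~$T$, if the entries of $\omega\in\bbR^d$ are rationally independent.

\section{Optimal control problems}\label{S:ocp}
We reduce the approximation error to the size of a projection of the initial state, and then bound this projection from below.

\subsection{General setting}
Let $A$ generate a strongly continuous semigroup $\rme^{tA}$ in a real separable Hilbert space~$\clH$. Let $B\colon\bbR^M\to\clH$ be linear, and let $Q$ and $P$ be bounded linear operators from $\clH$ into Hilbert spaces. For $T\in(0,+\infty]$, let $\fkX_T^z$ be the set of pairs $(y,u)\in L^2((0,T),\clH)\times L^2((0,T),\bbR^M)$ such that $y$ is the mild solution of
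\begin{equation}\label{sys}
\dot y=Ay+Bu,\qquad y(0)=z\in\clH.
\end{equation}
As in~\cite[Exs.~2.2 and~2.3]{Rod}, ITH states are thus required to be square integrable. We set
\[
\clJ_T(y,u)\coloneqq\frac12\int_0^T\bigl(|Qy|^2+|u|^2\bigr)\,\rmd t,\qquad
\clJ_T^P(y,u)\coloneqq\clJ_T(y,u)+\tfrac12|Py(T)|^2,
\]
where the last term is omitted if $T=+\infty$.

\begin{problem}\label{Pb}
Given $z\in\clH$ and $T\in(0,+\infty]$, find $(y_T^z,u_T^z)\in\argmin_{\fkX_T^z}\clJ_T^P$.
\end{problem}

The optimal cost is denoted by $\fkV^T(z)$ if $T<+\infty$, and by $\fkV(z)$ if $T=+\infty$. The first assumption below is in force throughout. The second one is the cost-to-go condition, and is assumed only where stated.

\begin{assumption}\label{A:S}
The pair $(A,B)$ is exponentially stabilizable, and no eigenvector of $A$ with eigenvalue in $\rmi\bbR$ lies in the kernel of~$Q$.
\end{assumption}

\begin{assumption}\label{A:R}
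For every $z\in\clH$ and $r>0$ there are times $r\le T_n^\circ\le T_n<+\infty$ with $T_n\to+\infty$ and $\fkV(y_{T_n}^z(T_n^\circ))\to0$.
\end{assumption}

Since $B$ has finite rank, stabilizability yields a splitting $\clH=\clH_-\oplus\clH_+$ into closed invariant subspaces, where the semigroup is exponentially stable on $\clH_-$, the space $\clH_+$ is finite-dimensional, and the eigenvalues of $A|_{\clH_+}$ have nonnegative real part~\cite[Thm.~5.2.6]{CZ}. We define
\begin{align*}
\clU&\coloneqq\{v\in\clH_+\mid Q\rme^{tA}v=0\text{ for all }t\ge0\},& N&\coloneqq\dim\clU,\\
\clK&\coloneqq\clU\cap\ker P,& k&\coloneqq\dim\clK,
\end{align*}
and let $d$ be the dimension over $\bbQ$ of the span of the imaginary parts of the eigenvalues of $A|_\clU$. Nonreal eigenvalues come in conjugate pairs, so $d\le N/2$. By Assumption~\ref{A:S}, all eigenvalues of $A|_\clU$ have positive real part. On $\clU$, the operator $\rme^{tA}$ is defined for all $t\in\bbR$.

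\subsection{Auxiliary estimates}
We start with a detectability estimate modulo~$\clU$.

\begin{lemma}\label{L:apriori}
For all $T\in(0,+\infty)$ and $(y,u)\in\fkX_T^z$,
\begin{align}
\dist(y(T),\clU)^2&\le C\bigl(\dist(z,\clU)^2+\clJ_T(y,u)\bigr),\label{ap1}\\
\max_{[0,T]}|y|^2+\int_0^T|y|^2\,\rmd t&\le C\bigl(\dist(z,\clU)^2+\clJ_T(y,u)+|y(T)|^2\bigr).\label{ap2}
\end{align}
\end{lemma}
\begin{proof}
Write $\clH_+=F\oplus\clU$ and $y=y_-+y_F+y_\clU$, so that $\dist(y,\clU)\asymp|y_-|+|y_F|$. For an exponentially stable equation, Young's inequality bounds the $L^\infty$ and $L^2$ norms of the solution by the initial state and the $L^2$ norm of the forcing, uniformly in~$T$. We apply this three times. The component $y_-$ solves a stable equation forced by~$u$. Next, $\dot y_F=A_Fy_F+B_Fu$, where $A_F$ is the map induced on $F\cong\clH_+/\clU$. The pair $(Q|_F,A_F)$ is observable, so $A_F-LQ|_F$ is stable for some bounded~$L$, and
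\[
\dot y_F=(A_F-LQ|_F)y_F+L(Qy-Qy_-)+B_Fu.
\]
This bounds $y_-$ and $y_F$, and gives~\eqref{ap1}. Finally, $\dot y_\clU-Ay_\clU$ is a linear function of $(y_F,u)$. This equation is stable backwards in time from $t=T$, which gives~\eqref{ap2}.
\end{proof}

We shall also use Datko's argument~\cite{Datko}. Suppose that a continuous function $w$, defined on $I=[0,T]$ or $I=[0,+\infty)$, satisfies
\begin{equation}\label{datko}
|w(t)|^2+\int_a^t|w|^2\,\rmd s\le C_0|w(a)|^2\qquad\text{for all }a\le t\text{ in }I.
\end{equation}
Then $(t-a)|w(t)|^2\le C_0\int_a^t|w|^2\,\rmd s\le C_0^2|w(a)|^2$, so $|w|$ is at least halved over each time interval of length $4C_0^2$. Hence $|w(t)|\le C\rme^{-\mu t}|w(0)|$, with $C$ and $\mu$ depending only on~$C_0$.

\begin{corollary}\label{C:exist}
Problem~\ref{Pb} has a unique solution, which depends linearly on~$z$. The function $\fkV$ is a bounded quadratic form, positive definite on~$\clU$, and
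\begin{align}
\clJ_\infty(y,u)&=\fkV(z)+\clJ_\infty(y-y_\infty^z,u-u_\infty^z)&&\text{for all }(y,u)\in\fkX_\infty^z,\label{pyth}\\
\fkV^T(z)&\le\fkV(z)+C\rme^{-2\mu T}|z|^2&&\text{for all }T>0.\label{VTup}
\end{align}
\end{corollary}
\begin{proof}
For $T<+\infty$ the cost is a continuous, strongly convex quadratic function of~$u$. If $(y,u)\in\fkX_\infty^z$, then $y(t_n)\to0$ for some $t_n\to+\infty$, and~\eqref{ap2} gives
\begin{equation}\label{ap3}
\sup_{t\ge0}|y(t)|^2+\int_0^\infty|y|^2\,\rmd t\le C\bigl(\dist(z,\clU)^2+\clJ_\infty(y,u)\bigr).
\end{equation}
Thus $\clJ_\infty$ is coercive on the closed subspace $\fkX_\infty^0$. By stabilizability, $\fkX_\infty^z$ is a nonempty translate of this subspace and $\fkV(z)\le C|z|^2$. Hence there is a unique minimizer, characterized by being $\clJ_\infty$-orthogonal to $\fkX_\infty^0$. This gives the linearity and~\eqref{pyth}. For $z\in\clU$, \eqref{ap3} gives $|z|^2\le C\fkV(z)$. Tails of optimal pairs are optimal, so~\eqref{ap3} also shows that $y_\infty^z$ satisfies~\eqref{datko}. Therefore $|y_\infty^z(T)|\le C\rme^{-\mu T}|z|$, and restricting the ITH solution to $(0,T)$ gives~\eqref{VTup}.
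\end{proof}

\subsection{The approximation error}
Let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form with $\langle z,z\rangle=\fkV(z)$, and let $\|z\|\coloneqq\fkV(z)^{1/2}$. This form is a scalar product on~$\clU$. So, the $\fkV$-orthogonal projection of $\clH$ onto any subspace of $\clU$ is well defined, and is bounded uniformly with respect to the subspace. We say that a property holds for \emph{almost every} $z\in\clH$ if it holds whenever the projection of $z$ onto $\clU$ lies outside some Lebesgue null subset of~$\clU$. If $\dim\clH<+\infty$, the exceptional set is then Lebesgue null in~$\clH$.

Let $\pi_T$ be the $\fkV$-orthogonal projection onto $\clK_T\coloneqq\rme^{-TA}\clK\subseteq\clU$, and set
\[
\delta_T(z)\coloneqq\|\pi_Tz\|.
\]
If $\clK_T$ has a basis $(\kappa_j(T))_{j}$ which stays in a compact set of linearly independent $k$-tuples, then
\begin{equation}\label{basis}
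\delta_T(z)\asymp\max_j|\langle z,\kappa_j(T)\rangle|.
\end{equation}

\begin{lemma}\label{L:error}
For all $z\in\clH$ and $T\in(0,+\infty)$,
\begin{align}
\bigl|\fkV(z)-\fkV^T(z)-\delta_T(z)^2\bigr|&\le C\rme^{-2\mu T}|z|^2,\label{errV}\\
\bigl|u_\infty^z-u_T^z-u_\infty^{\pi_Tz}\bigr|_{L^2((0,T),\bbR^M)}&\le C\rme^{-\mu T}|z|.\label{erru}
\end{align}
Furthermore, there is $v_T\in\clK_T$ such that
\begin{equation}\label{erry}
|v_T-\pi_Tz|\le C\rme^{-\mu T}|z|\qquad\text{and}\qquad|y_T^z(t)-\rme^{tA}v_T|\le C\rme^{-\mu t}|z|,\quad t\in[0,T].
\end{equation}
\end{lemma}
\begin{proof}
For $v\in\clK_T$, subtracting $\rme^{tA}v$ from the state preserves both the differential equation and the cost $\clJ_T^P$. Hence
\begin{equation}\label{invar}
\fkV^T(z-v)=\fkV^T(z)\qquad\text{for all }v\in\clK_T.
\end{equation}
Choose $v_T$ so that $\rme^{TA}v_T$ is the $\clH$-orthogonal projection of $y_T^z(T)$ onto~$\clK$, and set $w(t)\coloneqq y_T^z(t)-\rme^{tA}v_T$. Then $(w,u_T^z)$ is optimal for the initial state $z-v_T$, and $w(T)\in\clK^\perp$. Since $P$ is injective on the finite-dimensional space $\clU\cap\clK^\perp$,
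\[
|w(T)|\le C\bigl(\dist(w(T),\clU)+|Pw(T)|\bigr).
\]
We combine this with both estimates of Lemma~\ref{L:apriori} on the interval $(a,T)$, on which $(w,u_T^z)$ is again optimal. For $0\le a<T$ we obtain
\[
\max_{[a,T]}|w|^2+\int_a^T|w|^2\,\rmd t\le C\bigl(\dist(w(a),\clU)^2+\fkV^{T-a}(w(a))\bigr).
\]
By~\eqref{VTup} the right-hand side is at most $C|w(a)|^2$, so~\eqref{datko} holds. For $a=0$ it equals $C(\dist(z,\clU)^2+\fkV^T(z))$, so $|w(0)|\le C|z|$. The second estimate in~\eqref{erry} follows.

Now concatenate $(w,u_T^z)$ with the ITH solution issued from $w(T)$. The result belongs to $\fkX_\infty^{z-v_T}$ and costs at most $\fkV^T(z)+C\rme^{-2\mu T}|z|^2$. We use~\eqref{pyth} and the identity $\fkV(z-v_T)=\fkV(z)-\delta_T(z)^2+\|v_T-\pi_Tz\|^2$ to find
\[
\fkV(z)-\delta_T(z)^2+\|v_T-\pi_Tz\|^2+\tfrac12\bigl|u_T^z-u_\infty^{z-v_T}\bigr|_{L^2((0,T),\bbR^M)}^2\le\fkV^T(z)+C\rme^{-2\mu T}|z|^2.
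\]
On the other hand, by~\eqref{invar} and~\eqref{VTup},
\[
\fkV^T(z)=\fkV^T(z-\pi_Tz)\le\fkV(z)-\delta_T(z)^2+C\rme^{-2\mu T}|z|^2.
\]
These two inequalities give~\eqref{errV}, the first estimate in~\eqref{erry}, and, since $z\mapsto u_\infty^z$ is linear and bounded, also~\eqref{erru}.
\end{proof}

For $T\ge1$ we measure the error in the control on a fixed time window,
\[
\clE_T(z)\coloneqq|u_T^z-u_\infty^z|_{L^2((0,1),\bbR^M)}.
\]
The next result shows that a longer window would not change any of our rates.

\begin{corollary}\label{C:equiv}
For all $z\in\clH$ and $T\ge1$,
\begin{equation}\label{errE}
c\,\delta_T(z)-C\rme^{-\mu T}|z|\le\clE_T(z)\le|u_T^z-u_\infty^z|_{L^2((0,T),\bbR^M)}\le C\delta_T(z)+C\rme^{-\mu T}|z|.
\end{equation}
For $T_n\to+\infty$, the statements $\delta_{T_n}(z)\to0$, $\clE_{T_n}(z)\to0$, and $\fkV^{T_n}(z)\to\fkV(z)$ are equivalent. Assumption~\ref{A:R} holds if, and only if, $\liminf_{T\to+\infty}\delta_T(z)=0$ for every $z\in\clH$.
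\end{corollary}
\begin{proof}
Suppose that $v\in\clU$ and $u_\infty^v=0$ on $(0,1)$. Then no cost is incurred on $(0,1)$, so $\fkV(\rme^{tA}v)=\fkV(v)$ for $t\in[0,1]$ and, by analyticity, for all $t\in\bbR$. Letting $t\to-\infty$ gives $v=0$. Hence $|u_\infty^v|_{L^2((0,1),\bbR^M)}\ge c\|v\|$ on~$\clU$, and~\eqref{errE} follows from~\eqref{erru}. With~\eqref{errV}, this gives the three equivalent statements.

Under Assumption~\ref{A:R}, concatenation at time $T_n^\circ$ gives, as in~\cite{Rod}, $\fkV(z)\le\fkV^{T_n}(z)+\fkV(y_{T_n}^z(T_n^\circ))$. Thus $\delta_{T_n}(z)\to0$, by~\eqref{errV}. Conversely, if $\delta_{T_n}(z)\to0$, then $v_{T_n}\to0$ in~\eqref{erry}. Choose $T_n^\circ\le T_n$ diverging so slowly that $\rme^{T_n^\circ A}v_{T_n}\to0$. Then $y_{T_n}^z(T_n^\circ)\to0$.
\end{proof}

\subsection{The lower bound}
We can now state the main result.

\begin{theorem}\label{T:main}
Let Assumption~\ref{A:S} hold, let $k\ge2$, and let $\lambda>0$ be the smallest real part of an eigenvalue of $A|_\clU$. Then, for almost every $z\in\clH$, the following statements hold.
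\begin{enumerate}
\item For all $T$ beyond a threshold depending on~$z$,
\[
\clE_T(z)\ge(T\log^2T)^{-\frac1{k-1}}\qquad\text{and}\qquad\fkV(z)-\fkV^T(z)\ge(T\log^2T)^{-\frac2{k-1}}.
\]
\item The terminal states satisfy $\liminf_{T\to+\infty}T^{-1}\log|y_T^z(T)|\ge\lambda$.
\item If $T_n\to+\infty$, $0\le T_n^\circ\le T_n$, and $\fkV(y_{T_n}^z(T_n^\circ))$ is bounded, then
\[
\limsup_{n\to+\infty}\frac{T_n^\circ}{\log T_n}\le\frac1{(k-1)\lambda}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that, for almost every~$z$,
\begin{equation}\label{aelim}
\lim_{T\to+\infty}(T\log^2T)^{\frac1{k-1}}\delta_T(z)=+\infty.
\end{equation}
The number $\delta_T(z)$ is homogeneous in~$z$ and depends only on the projection of $z$ onto~$\clU$. So, we may take $z$ in the unit ball $\mathbb B$ of $(\clU,\|\cdot\|)$. The curve $t\mapsto\clK_t$ is an orbit of a smooth vector field on the compact Grassmannian of $k$-planes in~$\clU$, and so it has bounded speed. Hence $|\delta_t(z)-\delta_s(z)|\le C_1|t-s|$ for all $z\in\mathbb B$.

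Let $T\ge1$ and $0<\varepsilon\le1$. Cover $[T,2T]$ by at most $2T/\varepsilon$ intervals of length~$\varepsilon$. If $\delta_t(z)\le\varepsilon$ for some $t\in[T,2T]$, then $\delta_s(z)\le(1+C_1)\varepsilon$ at the left endpoint $s$ of one of these intervals. For fixed~$s$, this confines $z$ to the product of a $k$-dimensional ball of radius $(1+C_1)\varepsilon$ and an $(N-k)$-dimensional unit ball. Therefore
\[
\operatorname{vol}\Bigl\{z\in\mathbb B\Bigm|\min_{t\in[T,2T]}\delta_t(z)\le\varepsilon\Bigr\}\le CT\varepsilon^{k-1}.
\]
For $T=2^j$ and $\varepsilon=\varepsilon_j\coloneqq(2^jj^{3/2})^{-1/(k-1)}$, $j\ge1$, these volumes are summable. By the Borel--Cantelli lemma, almost every $z$ satisfies $\delta_t(z)>\varepsilon_j$ on $[2^j,2^{j+1}]$ for all large~$j$. This proves~\eqref{aelim}.

Statement~(i) follows from~\eqref{aelim}, \eqref{errE}, and~\eqref{errV}. Next, fix $\lambda'\in(0,\lambda)$, so that $\|\rme^{tA}v\|\ge c\,\rme^{\lambda't}\|v\|$ for $v\in\clU$ and $t\ge0$. By~\eqref{erry} and~\eqref{aelim}, for large~$T$ and all $t\in[0,T]$,
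\[
C|y_T^z(t)|\ge\|y_T^z(t)\|\ge c\,\rme^{\lambda't}(T\log^2T)^{-\frac1{k-1}}-C|z|.
\]
Taking $t=T$, or $(t,T)=(T_n^\circ,T_n)$, and then letting $\lambda'\to\lambda$, we obtain~(ii) and~(iii).
\end{proof}

In the examples of~\cite{Rod}, the intermediate time is found in $[T/2,T]$. By~(iii), when $k\ge2$ the horizon must instead be exponentially long compared with that time.

\section{Remarks on the assumptions}\label{S:assum}
We now show that Assumption~\ref{A:R} is compatible with $k\ge2$, and study what it implies.

\subsection{The least rank of the terminal penalty}
The imaginary parts of the eigenvalues of $A|_\clU$ generate a free abelian group of rank~$d$. Fix a basis $\omega=(\omega_1,\dots,\omega_d)$ of this group; its entries are rationally independent. For $\theta\in\bbT^d$, let $g(\theta)$ act as multiplication by $\rme^{-\rmi m\cdot\theta}$ on the generalized eigenspace of each eigenvalue of $A|_\clU$ with imaginary part $m\cdot\omega$, $m\in\bbZ^d$. This defines a real invertible operator on~$\clU$.

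\begin{lemma}\label{L:torus}
There is a $k$-dimensional subspace $\clK_\infty\subseteq\clU$ with the following property. If $\delta(\theta,z)$ denotes the $\|\cdot\|$-norm of the $\fkV$-orthogonal projection of $z$ onto $g(\theta)\clK_\infty$, then
\begin{equation}\label{torus}
|\delta_T(z)-\delta(\theta,z)|\le C\bigl(\dist_{\bbT^d}(T\omega,\theta)+T^{-1}\bigr)|z|\qquad\text{for all }T\ge1,\ \theta\in\bbT^d.
\end{equation}
If $A|_\clU$ is diagonalizable over~$\bbC$, then $T^{-1}$ can be replaced by $\rme^{-\mu T}$.
\end{lemma}
\begin{proof}
We may assume $k\ge1$. On $\clU$ we have $\rme^{-TA}=g(T\omega)\rme^{-TR}$, where $R$ has real spectrum and is diagonalizable if $A|_\clU$ is. For a basis $(\kappa_j)_j$ of~$\clK$, the vector $\rme^{-TR}\kappa_1\wedge\dots\wedge\rme^{-TR}\kappa_k$ is a nonzero finite sum of terms $\rme^{aT}T^l\xi_{a,l}$ with real~$a$. After division by the dominant factor $\rme^{aT}T^l$, it has the form $\xi+O(T^{-1})$ with $\xi\ne0$. In the diagonalizable case only $l=0$ occurs, and the remainder is $O(\rme^{-\mu T})$. The Pl\"ucker map embeds the Grassmannian as a compact submanifold of projective space. Hence $\rme^{-TR}\clK$ converges, at the same rate, to a $k$-plane $\clK_\infty$. It remains to note that the projection onto $g(\theta)L$ is a smooth, hence Lipschitz, function of $\theta$ and of the $k$-plane~$L$.
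\end{proof}

\begin{theorem}\label{T:rank}
Let Assumption~\ref{A:S} hold.
\begin{enumerate}
\item Assumption~\ref{A:R} holds if, and only if, every linear functional on $\clU$ vanishes on $g(\theta)\clK_\infty$ for some $\theta\in\bbT^d$. In that case $k\le d$, and so $\rank P\ge N-d$.
\item For the given $(A,B,Q)$ there is a terminal penalty $P$ of rank $N-d$, with $k=d$ and $|Pz|^2\le C\fkV(z)$, for which Assumption~\ref{A:R} holds.
\item Let $k\ge1$. For almost every~$z$, each unbounded measurable set of horizons along which $\clE_T(z)\to0$ has density zero in $(0,+\infty)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By~\eqref{torus} and Kronecker's theorem, $\liminf_{T\to+\infty}\delta_T(z)=\min_\theta\delta(\theta,z)$. Every functional on $\clU$ has the form $\langle z,\cdot\rangle$, so the criterion follows from Corollary~\ref{C:equiv}. It says that the smooth map $(\theta,\ell)\mapsto\ell\circ g(-\theta)$, where $\ell$ ranges over the annihilator of $\clK_\infty$, is onto the dual of~$\clU$. Comparing dimensions, $d+(N-k)\ge N$. Finally, $\rank P\ge\dim P\clU=N-k$.

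(ii) Choose eigenvectors $e_1,\dots,e_d$ of $A|_\clU$ whose eigenvalues have rationally independent imaginary parts $\beta_1,\dots,\beta_d$. The $2d$ numbers $\pm\beta_j$ are distinct, so the vectors $\Re e_j$, $\Im e_j$ are linearly independent. Let $P$ be the $\fkV$-orthogonal projection onto the $\fkV$-orthogonal complement of $\linspan\{\Re e_j\}$ in~$\clU$. Then $\rank P=N-d$, $|Pz|^2\le C\fkV(z)$, and $\clK=\linspan\{\Re e_j\}$. The space $\clK_T$ has the basis $\Re(\rme^{-\rmi\beta_jT}e_j)$, $1\le j\le d$. By~\eqref{basis}, $\delta_T(z)\asymp\max_j|\Re(c_j\rme^{-\rmi\beta_jT})|$, with $c_j\in\bbC$ depending on~$z$. Kronecker's theorem gives $\liminf_{T\to+\infty}\delta_T(z)=0$.

(iii) Almost every $z$ is not $\fkV$-orthogonal to $\clK_\infty$. For such~$z$, the function $\delta(\cdot,z)^2$ is real analytic on $\bbT^d$ and not identically zero. So, the normalized measure of the closed set $Z_\varepsilon\coloneqq\{\theta\mid\delta(\theta,z)\le\varepsilon\}$ tends to zero with~$\varepsilon$. By Weyl's equidistribution theorem, this measure bounds the upper density of $\{T\mid T\omega\in Z_\varepsilon\}$. By~\eqref{errE} and~\eqref{torus}, the latter set contains all large horizons of any set along which $\clE_T(z)\to0$.
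\end{proof}

\begin{remark}\label{R:P0}
If $P=0$, as in~\cite[sect.~3.2]{Rod}, then $k=N$, and Assumption~\ref{A:R} forces $N\le d\le N/2$, that is, $N=0$. So, in this case Assumption~\ref{A:R} is equivalent to detectability, and under it the terminal states decay, by~\eqref{erry}. With a terminal penalty the situation is different. By Theorems~\ref{T:main} and~\ref{T:rank}, \emph{every} system with $d\ge2$ admits a penalty for which Assumption~\ref{A:R} holds although, for almost every~$z$, no sequence of diverging horizons has bounded terminal states.
\end{remark}

\subsection{The attainable rates}
Next, we give upper bounds for well-chosen horizons.

\begin{theorem}\label{T:upper}
Let Assumptions~\ref{A:S} and~\ref{A:R} hold, and let $z\in\clH$.
\begin{enumerate}
\item If $N\le3$, there are horizons $T_n\to+\infty$ with $\clE_{T_n}(z)\le C\rme^{-\mu T_n}|z|$.
\item If $d\le2$, in particular if $N\le5$, there are horizons $T_n\to+\infty$ with $\clE_{T_n}(z)\le CT_n^{-1}|z|$.
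\item Let $d\ge2$ and suppose that, for some $\gamma>0$ and $\tau\ge1$,
\begin{equation}\label{dioph}
|m\cdot\omega|\ge\gamma|m|^{-\tau}\qquad\text{for all }m\in\bbZ^d\setminus\{0\}.
\end{equation}
Then $\min_{t\in[T,2T]}\clE_t(z)\le CT^{-1/\tau}|z|$ for all $T\ge1$, with $C$ depending also on $(\gamma,\tau)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{T:rank} there is $\theta$ with $\delta(\theta,z)=0$. In view of~\eqref{errE} and~\eqref{torus}, we have to bring $t\omega$ close to~$\theta$. If $k=0$, then $\delta_T=0$ and all claims follow. So, let $1\le k\le d$.

(i) Here $d=1$, so $A|_\clU$ has two nonreal eigenvalues and at most one further eigenvalue, and is diagonalizable. The equation $t\omega=\theta$ in $\bbT^1$ holds along an arithmetic progression.

(ii) For $d=1$ we use the same progression. For $d=2$ we follow the classical argument for inhomogeneous approximation. We may assume $\omega_1>0$. There are infinitely many reduced fractions $p/q$ with $|\omega_2/\omega_1-p/q|<q^{-2}$. Let $t_0\in[0,2\pi/\omega_1)$ satisfy $t_0\omega_1=\theta_1$ in $\bbT^1$, and consider the times $t_l\coloneqq t_0+2\pi l/\omega_1$, $q\le l<2q$. All of them satisfy $t_l\omega_1=\theta_1$ in $\bbT^1$. Further, $l\omega_2/\omega_1$ is within $2/q$ of $lp/q$, which runs through all multiples of $1/q$ modulo~$1$. Hence $\dist_{\bbT^2}(t_l\omega,\theta)\le C/q$ for one of these times, and $t_l\asymp q$.

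(iii) It is enough to know that $\{t\omega\mid t\in[T,2T]\}$ is $CT^{-1/\tau}$-dense. This is the filling time estimate of Bourgain, Golse, and Wennberg~\cite{BGW}; we recall a proof. Take smooth functions $\phi$ and $\psi$ with integral one, supported in $(1,2)$ and in the unit ball of~$\bbR^d$, respectively. Let $\psi_\varepsilon$ be the periodization of $(2\pi/\varepsilon)^d\psi(\cdot/\varepsilon)$. Expanding it in a Fourier series,
\[
\Bigl|\int\phi(s)\psi_\varepsilon(sT\omega-\theta)\,\rmd s-1\Bigr|\le C\sum_{m\ne0}|\widehat\psi(\varepsilon m)|\,|Tm\cdot\omega|^{-2}.
\]
By~\eqref{dioph}, the numbers $m\cdot\omega$ with $|m|\le r$ are $\gamma(2r)^{-\tau}$-separated, so $\sum_{0<|m|\le r}|m\cdot\omega|^{-2}\le Cr^{2\tau}$. We use this with $r=2^j/\varepsilon$, $j\ge0$, together with the rapid decay of $\widehat\psi$, to bound the right-hand side above by $C\varepsilon^{-2\tau}T^{-2}$. This is smaller than~$1$ if $\varepsilon$ is a large multiple of $T^{-1/\tau}$. Then the integral is nonzero, and $\dist_{\bbT^d}(sT\omega,\theta)\le\varepsilon$ for some $s\in(1,2)$.
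\end{proof}

\begin{remark}\label{R:schmidt}
By Schmidt's theorem~\cite{Schmidt}, rationally independent real algebraic numbers $\omega_1,\dots,\omega_d$ satisfy~\eqref{dioph} for every $\tau>d-1$. Hence the exponent $\frac1{k-1}$ in Theorem~\ref{T:main} is exact for every problem satisfying Assumptions~\ref{A:S} and~\ref{A:R} with $k=d\ge2$ and with algebraic undetectable eigenvalues. This covers all rational matrices $A$ with $d\ge2$, when $P$ has the least rank allowed by Assumption~\ref{A:R}.
\end{remark}

\subsection{The complexity of verifying Assumption~\ref{A:R}}
Detectability is decided by a rank test. We show that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time test decides Assumption~\ref{A:R}. The criterion in Theorem~\ref{T:rank} asks whether a subspace meets every orbit of a torus action. Such subspaces are called universal in~\cite{AD}, where topological sufficient conditions are given; the winding number argument below is in the same spirit. For hardness results on a different question about torus actions, the distance between two orbits, see~\cite{BDMWW}.

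\begin{theorem}\label{T:hard}
Let $B$ be the identity and $Q=0$. Given integer matrices $A$ and $P$, written in binary, with all eigenvalues of $A$ in the open right half-plane, it is coNP-hard to decide whether Assumption~\ref{A:R} holds.
\end{theorem}
\begin{proof}
For such data Assumption~\ref{A:S} holds and $\clU=\clH$. Given positive integers $a_1,\dots,a_n,b$, it is NP-complete to decide whether
\begin{equation}\label{subset}
\textstyle\sum_{j\in I}a_j=b\quad\text{for some }I\subseteq\{1,\dots,n\};
\end{equation}
see~\cite{Karp}. We construct $(A,P)$ so that Assumption~\ref{A:R} fails exactly when~\eqref{subset} holds.

\smallskip\noindent
\emph{Step 1: the matrices.} Consider the $2n+1$ linear forms in $\theta=(\theta_0,\dots,\theta_n)$,
\[
\chi_j\coloneqq\theta_j,\qquad\chi_j'\coloneqq\theta_j-a_j\theta_0\quad(1\le j\le n),\qquad\chi_0\coloneqq\theta_1+\dots+\theta_n-b\theta_0.
\]
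Set $D\coloneqq n+1$, $\alpha\coloneqq2^{1/D}$, and $\sigma\coloneqq2n+b+\sum_ja_j$. The entries of $\beta\coloneqq(1,\alpha,\dots,\alpha^n)$ are rationally independent, since $x^D-2$ is irreducible. For each of the forms~$\chi$, take a copy $\clH_\chi$ of $\bbC[x]/(x^D-2)$, seen as a real space with orthonormal basis $x^l$, $\rmi x^l$, $0\le l\le n$. Let $\clH$ be the orthogonal sum of these copies, and let $A$ act on $\clH_\chi$ as multiplication by
\[
p_\chi(x)\coloneqq D^2\sigma(2-x)-\rmi\chi(1,x,\dots,x^n).
\]
Denote the constant polynomial $1$ in $\clH_\chi$ by $1_\chi$. Let $\clK$ be the real span of $1_{\chi_0}$ and of the vectors $1_{\chi_j}+1_{\chi_j'}$, $1\le j\le n$, and let $P$ be twice the orthogonal projection onto $\clK^\perp$. Both $A$ and $P$ are integer matrices, computable in polynomial time.

\smallskip\noindent
\emph{Step 2: the spaces $\clK_T$.} As a complex-linear map, $A|_{\clH_\chi}$ has the eigenvalues $p_\chi(\zeta)$, where $\zeta^D=2$. Its eigenvectors are the Lagrange polynomials of these roots, and their sum is $1_\chi$. Let $e_\chi$ be the one associated with $\zeta=\alpha$. We have $p_\chi(\alpha)=\lambda-\rmi\chi(\beta)$, with $\lambda\coloneqq D^2\sigma(2-\alpha)>0$. Every other root satisfies $\alpha-\Re\zeta\ge2\sin^2(\pi/D)\ge8/D^2$ and $|\chi(1,\zeta,\dots,\zeta^n)|\le\sigma$, whence $\Re p_\chi(\zeta)\ge\lambda+7\sigma$. Thus the spectrum of $A$ lies in the open right half-plane, and
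\[
\rme^{\lambda T}\rme^{-TA}1_\chi=\rme^{\rmi\chi(T\beta)}e_\chi+o(1)\qquad\text{as }T\to+\infty.
\]
Consequently, $\clK_T$ has a basis of the form $\kappa_j(T\beta)+o(1)$, $0\le j\le n$, where
\[
\kappa_0(\theta)\coloneqq\rme^{\rmi\chi_0(\theta)}e_{\chi_0},\qquad\kappa_j(\theta)\coloneqq\rme^{\rmi\chi_j(\theta)}e_{\chi_j}+\rme^{\rmi\chi_j'(\theta)}e_{\chi_j'}\quad(1\le j\le n).
\]
These vectors are linearly independent for every $\theta\in\bbT^{n+1}$. As $z$ varies, $\langle z,\cdot\rangle$ runs through all real-linear functionals on~$\clH$. By~\eqref{basis}, Corollary~\ref{C:equiv}, and Kronecker's theorem, Assumption~\ref{A:R} holds if, and only if, the system
\begin{subequations}\label{trig}
\begin{align}
\Re\bigl(\rme^{\rmi\theta_j}(c_j+c_j'\rme^{-\rmi a_j\theta_0})\bigr)&=0,\qquad1\le j\le n,\label{trig1}\\
\Re\bigl(c_0\rme^{\rmi\chi_0(\theta)}\bigr)&=0,\label{trig2}
\end{align}
\end{subequations}
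has a solution $\theta\in\bbT^{n+1}$ for every choice of the complex coefficients $c_0$, $c_j$, $c_j'$.

\smallskip\noindent
\emph{Step 3: solvability of~\eqref{trig}.} Suppose that~\eqref{subset} holds. Take $c_0=1$, $(c_j,c_j')=(0,\rmi)$ for $j\in I$, and $(c_j,c_j')=(\rmi,0)$ for $j\notin I$. Then~\eqref{trig1} means that $\theta_j-a_j\theta_0\in\pi\bbZ$ for $j\in I$ and $\theta_j\in\pi\bbZ$ for $j\notin I$. Summing, $\chi_0(\theta)\in\pi\bbZ$, and~\eqref{trig2} fails.

Suppose now that~\eqref{subset} does not hold. Since the torus is compact, the coefficients for which~\eqref{trig} is solvable form a closed set. So, we may assume that $|c_j|\ne|c_j'|$ for $1\le j\le n$. Let $I\coloneqq\{j\mid|c_j'|>|c_j|\}$. The curve $\theta_0\mapsto c_j+c_j'\rme^{-\rmi a_j\theta_0}$ avoids zero, and thus has a continuous argument $\varphi_j(\theta_0)$. The increment of $\varphi_j$ over $[0,2\pi]$ is $-2\pi a_j$ if $j\in I$, and zero otherwise. The choice $\theta_j=\frac\pi2-\varphi_j(\theta_0)$ solves~\eqref{trig1} for every~$\theta_0$. Along this path $\chi_0(\theta)$ has the increment $2\pi(\sum_{j\in I}a_j-b)$, a nonzero multiple of $2\pi$. Hence it takes every value modulo $2\pi$, and~\eqref{trig2} holds for some~$\theta_0$.
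\end{proof}

By Corollary~\ref{C:equiv}, the same hardness holds for the conclusion itself, namely, for deciding whether every initial state has a sequence of diverging horizons along which the FTH optimal costs tend to the ITH one.

\subsection{The remaining hypotheses of the approximation theorem}\label{sS:other}
Our proofs do not use the other hypotheses of~\cite[Thm.~2.13]{Rod}, but the examples have to satisfy them. Let $\dim\clH<+\infty$, with states in $W^{1,2}$ and controls in~$L^2$. Then~\eqref{sys} is well posed and its solutions can be concatenated. The sublevel sets of $\clJ_T$ in $\fkX_T^z$ are closed, convex, and bounded (by~\eqref{ap3}, if $T=+\infty$), hence weakly compact. ITH minimizers exist, with $\fkV(z)\le C|z|^2$, by Corollary~\ref{C:exist}. The weak continuity required of the integrands holds when $u$ and $Qy$ are scalar, as in sections~\ref{sS:osc} and~\ref{sS:pde}. In the vector-valued case, considered also in~\cite[sect.~3.2]{Rod}, the cost is weakly lower semicontinuous, which is the consequence used there. Finally, the condition on the terminal penalty~\cite[Assum.~2.9]{Rod} follows from
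\begin{equation}\label{PV}
|Pz|^2\le C\fkV(z),
\end{equation}
which is automatic if $\clU=\clH$.

\section{Examples}\label{S:ex}
We show that the bounds above are sharp, first for an {\sc ode} and then for a parabolic equation. A last example concerns the dependence on the dimension.

\subsection{Unstable oscillators with a common input}\label{sS:osc}
Let $\omega_1,\dots,\omega_k$ be positive and rationally independent. In $\clH=\bbC^k\cong\bbR^{2k}$, with a scalar control $u(t)\in\bbR$, consider
\begin{equation}\label{osc}
\dot y_j=(1+\rmi\omega_j)y_j+u,\quad1\le j\le k,\qquad Q=0,\qquad Py=(\Im y_1,\dots,\Im y_k).
\end{equation}
The displacements $x_j\coloneqq\Im y_j$ solve $\ddot x_j-2\dot x_j+(1+\omega_j^2)x_j=\omega_ju$. So, we minimize the control energy and penalize the final displacements, but not the final velocities. The eigenvalues $1\pm\rmi\omega_j$ are simple and the input acts on each mode. Hence the system is controllable, Assumption~\ref{A:S} holds, and
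\[
\clU=\bbC^k,\qquad\clK=\bbR^k,\qquad N=2k,\qquad d=k.
\]

\begin{theorem}\label{T:osc}
For positive, rationally independent frequencies, problem~\eqref{osc} satisfies Assumption~\ref{A:R}. Furthermore, the following statements hold.
\begin{enumerate}
\item Let $k\ge2$ and $\omega_j=2^{(j-1)/k}$. Then $\min_{t\in[T,2T]}\clE_t(z)\le CT^{-\frac1{k-1}}|z|$ for all $z$ and $T\ge1$, and there is $z$ such that $\clE_T(z)\ge cT^{-\frac1{k-1}}$ for all large~$T$.
\item Let $k=3$, and let $\rho\colon[1,+\infty)\to(0,1]$ be any function tending to zero at infinity. There are positive, rationally independent frequencies such that, for almost every $z\in\bbR^6$,
\[
\clE_T(z)\ge\rho(T)\quad\text{and}\quad\fkV(z)-\fkV^T(z)\ge\rho(T)\qquad\text{for all large }T.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For $v\in\clU$ we can write $\langle z,v\rangle=\Re\sum_jc_jv_j$, and $z\mapsto(c_j)_j$ is a real-linear isomorphism from $\clU$ onto $\bbC^k$. Write $c_j=-\rmi r_j\rme^{\rmi\pi\vartheta_j}$, with $r_j\ge0$. Since $\clK_T=\{(s_j\rme^{-\rmi\omega_jT})_j\mid s\in\bbR^k\}$, formula~\eqref{basis} with $T=\pi t$ gives
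\begin{equation}\label{deltaosc}
\delta_{\pi t}(z)\asymp\max_jr_j|\sin(\pi(t\omega_j-\vartheta_j))|\asymp\max_jr_j\dist(t\omega_j-\vartheta_j,\bbZ).
\end{equation}
Assumption~\ref{A:R} follows from Kronecker's theorem and Corollary~\ref{C:equiv}.

\smallskip
(i) For $m\in\bbZ^k\setminus\{0\}$, the number $m\cdot\omega$ is a nonzero algebraic integer of the field $\bbQ(2^{1/k})$, of degree~$k$. Its norm has modulus at least one and its conjugates are $O(|m|)$. Thus~\eqref{dioph} holds with $\tau=k-1$, and Theorem~\ref{T:upper} gives the upper bound.

The lower bound is a standard transference argument (cf.~\cite[Ch.~V]{Cassels}). Choose $z$ with $r_j=1$ and $\vartheta_j=0$ for all~$j$. For $t\ge1$, let $p\in\bbZ^k$ be a nearest integer point to $t\omega$. For an integer $h\ge1$, the $(h+1)^k$ vectors $m\in\{0,\dots,h\}^k$ give at most $Cht$ values of $m\cdot p$. So, for some $h\asymp t^{1/(k-1)}$ two values coincide, and there is $m\in\bbZ^k\setminus\{0\}$ with $m\cdot p=0$ and $|m|\le Ct^{1/(k-1)}$. Then
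\[
c\le\gamma t|m|^{-(k-1)}\le t|m\cdot\omega|=|m\cdot(t\omega-p)|\le Ct^{\frac1{k-1}}|t\omega-p|.
\]
The claim follows from~\eqref{deltaosc} and~\eqref{errE}.

\smallskip
(ii) We adapt Khintchine's construction of singular vectors~\cite{Khintchine}; see also~\cite[Ch.~V]{Cassels}. The function $\rho_1(t)\coloneqq(t^{-1}+\sup_{s\ge t}\rho(s))^{1/4}$ decreases to zero. Starting from $q_1=2$ and $q_2=4$, choose recursively powers of two $q_{j+1}\ge q_j^2$, $j\ge2$, so large that
\begin{equation}\label{qj}
t_{j-1}\coloneqq\frac{q_{j+1}}{2(j-1)^2q_{j-1}}\ge j\qquad\text{and}\qquad\rho_1(t_{j-1})\le\frac1{2j^2q_j}.
\end{equation}
Set
\[
\omega_1\coloneqq1,\qquad\omega_2\coloneqq\sum_{j\text{ odd}}q_j^{-1},\qquad\omega_3\coloneqq\sum_{j\text{ even}}q_j^{-1}.
\]
These numbers are rationally independent. Indeed, let $m\in\bbZ^3$ with $(m_2,m_3)\ne(0,0)$. Take a large $j$ such that $q_{j+1}^{-1}$ occurs in $m\cdot\omega$ with a nonzero coefficient. Then $q_j\,m\cdot\omega$ is an integer plus a tail, which is dominated by its first term and has modulus in $(0,1)$. Hence $m\cdot\omega\ne0$.

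Define $m^j\coloneqq(-p_j,q_j,0)$ for odd~$j$ and $m^j\coloneqq(-p_j,0,q_j)$ for even~$j$, where $p_j\le q_j$ is the sum of the integers $q_j/q_l$ over the indices $l\le j$ with the parity of~$j$. Then
\[
0<m^j\cdot\omega\le2q_j/q_{j+2}=j^{-2}t_j^{-1}.
\]
By the Borel--Cantelli lemma, almost every $\vartheta$ satisfies $\dist(m^j\cdot\vartheta,\bbZ)\ge2j^{-2}$ for all large~$j$. So, almost every $z$ has such a vector $\vartheta$, and has $r_1r_2r_3>0$. Fix such a~$z$.

Given a large~$t$, let $j$ be the least index with $t\le t_j$. Then $j$ is large, $t>t_{j-1}$, and $\dist(m^j\cdot(t\omega-\vartheta),\bbZ)\ge j^{-2}$. The moduli of the entries of $m^j$ sum to at most $2q_j$. Therefore, by~\eqref{qj},
\[
\max_{1\le i\le3}\dist(t\omega_i-\vartheta_i,\bbZ)\ge\frac1{2j^2q_j}\ge\rho_1(t_{j-1})\ge\rho_1(t).
\]
By~\eqref{deltaosc}, $\delta_{\pi t}(z)\ge c\rho_1(t)$ for all large~$t$, with $c$ depending on~$z$. Since $\rho_1(t)\ge t^{-1/4}$, the exponential terms in~\eqref{errE} and~\eqref{errV} are negligible. Hence $\clE_{\pi t}(z)\ge c\rho_1(t)$ and $\fkV(z)-\fkV^{\pi t}(z)\ge c\rho_1(t)^2$. For large~$t$, both exceed $\rho_1(t)^4\ge\rho(\pi t)$.
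\end{proof}

Statement~(i) with $k=2$ shows that the rate $1/T$ in Theorem~\ref{T:upper} is optimal for $N=4$. Statement~(ii) shows that no rate at all holds for $N=6$. So, both dimension thresholds in Theorem~\ref{T:upper} are sharp.

\medskip\noindent
{\bf Remarks on the assumptions.}
The control is scalar, $Q=0$, and $\clU=\clH$. By section~\ref{sS:other}, problem~\eqref{osc} is covered by~\cite[Thm.~2.13]{Rod}.

\subsection{A convection-diffusion equation}\label{sS:pde}
With $\omega$ as in section~\ref{sS:osc} and $0<\varrho<\pi$, consider in $\clH=L^2(\bbT^k)$ the problem with a single actuator
\begin{subequations}\label{pde}
\begin{align}
&\tfrac{\partial}{\partial t}y=2\Delta y+\omega\cdot\nabla y+3y+u(t)1_{(-\varrho,\varrho)^k},\\
&Qy=\int_{\bbT^k}y\,\rmd x,\qquad Py=\Bigl(\int_{\bbT^k}y\sin x_j\,\rmd x\Bigr)_{1\le j\le k}.
\end{align}
\end{subequations}
The eigenvalues are $3-2|m|^2+\rmi m\cdot\omega$, $m\in\bbZ^k$. The unstable ones, $3$ and $1\pm\rmi\omega_j$, are simple, and the corresponding Fourier coefficients of the actuator are nonzero. All other eigenvalues have real part at most~$-1$. Hence Assumption~\ref{A:S} holds, with $\clU=\linspan\{\cos x_j,\sin x_j\}$ and $\clK=\linspan\{\cos x_j\}$.

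The coordinates $\int y\rme^{-\rmi x_j}\rmd x$ identify $(\clU,A|_\clU,\clK)$ with the corresponding triple of~\eqref{osc}. Nothing else was used in the proof of Theorem~\ref{T:osc}, which therefore holds for~\eqref{pde} as well. Thus, for drifts with positive, rationally independent components, well-chosen horizons give exponential convergence in one space dimension, and the rate $1/T$, in general no better, in two. In three space dimensions the convergence can be arbitrarily slow.

\medskip\noindent
{\bf Remarks on the assumptions.}
We take the usual space of weak solutions, with $y\in L^2(I,H^1(\bbT^k))$ and $\dot y\in L^2(I,H^{-1}(\bbT^k))$ on a time interval~$I$. By the energy estimate, its norm is bounded in terms of $|z|$ and of the $L^2$ norms of $y$ and~$u$, so section~\ref{sS:other} carries over. The form $\fkV$ vanishes on $\clH_-\subset\ker Q$. It is positive definite on $\clH_+$, since no nonzero free solution in $\clH_+$ is square integrable. As $P$ also vanishes on $\clH_-$, we obtain~\eqref{PV}.

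\subsection{Horizons exponentially long in the dimension}\label{sS:dim}
Let us return to the system of the introduction, that is, \eqref{osc} with an independent control $u_j(t)\in\bbC$ in each equation and with $Py=\sqrt2\,\Im y$. The components decouple. The stabilizing solution of the Riccati equation $2\Pi-\Pi^2=0$ gives $\fkV(z)=|z|^2$. Further,
\[
\Im y_j(T)=b_j+(h_j,u_j)_{L^2},\qquad b_j\coloneqq\rme^T\Im(\rme^{\rmi\omega_jT}z_j),
\]
for a function $h_j$ with $2|h_j|_{L^2}^2=\rme^{2T}-1$. The minimum of $\frac12|u_j|_{L^2}^2+(\Im y_j(T))^2$ is $b_j^2/(1+2|h_j|_{L^2}^2)=\rme^{-2T}b_j^2$, which proves~\eqref{explicit}.

Take $\omega_j=2^{(j-1)/k}$. Then Assumption~\ref{A:R} holds, the norms of $A$, $B$, $P$ are bounded independently of~$k$, and $|y_\infty^z(t)|=\rme^{-t}|z|$. Let $|z_j|=k^{-1/2}$, with independent uniformly distributed arguments. For fixed~$t$, the cost $\fkV^t(z)$ is the mean of $k$ independent variables with values in $[0,1]$ and expectation~$\frac12$. By Hoeffding's inequality, $\fkV^t(z)\ge\frac58$ with probability at most $\rme^{-k/32}$. The map $t\mapsto\fkV^t(z)$ is $2$-Lipschitz, so a grid of mesh $\frac18$ gives
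\[
\operatorname{Prob}\Bigl(\sup_{0<t\le T}\fkV^t(z)\ge\tfrac34\fkV(z)\Bigr)\le(8T+2)\,\rme^{-k/32}.
\]
For most of these initial states, recovering even three quarters of the optimal cost requires a horizon that is exponential in the dimension.

\section{Concluding remarks}\label{S:final}
The approximation theorem of~\cite{Rod} cannot be strengthened in several natural directions, even for finite-dimensional, autonomous, linear-quadratic problems. The sequence of horizons cannot be replaced by a set of positive density, no rate holds from six undetectable modes on, and the terminal states need not be bounded along any sequence of horizons. In the class of Assumption~\ref{A:S}, the cost-to-go condition is equivalent to the convergence it is meant to ensure. It allows the rank of the terminal penalty to be exactly $d$ less than the criterion of~\cite{CW} requires, and deciding it is coNP-hard.

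Within this class, these phenomena require a nonzero terminal penalty which is degenerate on the undetectable subspace: if $k=0$, or if $P=0$ and Assumption~\ref{A:R} holds, the convergence is exponential along all horizons. Two questions remain open. We do not know the exact exponent for systems with algebraic eigenvalues which satisfy Assumption~\ref{A:R} with $2\le k<d$; for almost every initial state, our results place it between $\frac1{d-1}$ and $\frac1{k-1}$. We also do not know whether the problem in Theorem~\ref{T:hard} belongs to coNP.

\end{document}
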